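\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Classification and Continuity of the Limit Eigenvalue Distributions of Generalized Random Vandermonde Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N\times L$ random Vandermonde matrices with i.i.d.\ uniform phases and an arbitrary set of $N$ integer exponents, where $L/N\to\beta\in(0,\infty)$. We determine all the limit eigenvalue distributions that occur along subsequences. They are given by an explicit moment formula in terms of countable families of $[0,1]$--valued functions on a specified class of locally compact abelian groups, and every such family of total integral at most one occurs. We then prove that none of these distributions has an atom, apart from the mass $(1-\beta)_+$ that the rank forces at zero. This follows from a non--asymptotic eigenvalue count which is uniform in the exponents. If the exponents are the first $N$ terms of a fixed sequence and the limit exists, it is absolutely continuous away from zero. However, the limit need not exist. Finally, we show that the limit is the Marchenko--Pastur distribution if and only if the additive energy of the exponents is $o(N^3)$, and that every other limit has a tail $\exp(-(1+o(1))\gamma^{-1}x\log x)$ with an explicit $\gamma\in(0,1]$.
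\end{abstract}

\section{Introduction}

Random matrices with algebraic structure often have limit eigenvalue distributions that differ from the classical ones. Toeplitz and Hankel matrices are well known examples \cite{BDJ}. Another is the random Vandermonde matrix with unit complex entries, which describes irregular sampling and linear antenna arrays. Ryan and Debbah \cite{RD} computed its asymptotic moments, and Tucci and Whiting \cite{TW1} proved that they determine a probability measure. Nordio, Chiasserini and Viterbo \cite{NCV} studied the $d$--fold version and showed that its limit approaches the Marchenko--Pastur distribution as $d\to\infty$.

This paper concerns the generalized matrices of Tucci and Whiting \cite{TW2}. Let $\Lambda=\{k_1<\ldots<k_N\}$ be a set of integers, let $\theta_1,\ldots,\theta_L$ be i.i.d.\ uniform on $[0,1]$, and put $z_q=e^{2\pi i\theta_q}$. Define the $N\times L$ matrix
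\begin{equation}\label{eq:V}
\V(p,q):=\frac{1}{\sqrt N}\,z_q^{k_p},
\end{equation}
and let $\mu_N$ be the empirical eigenvalue distribution of $\V\V^*$. The phases are uniform throughout the paper. In asymptotic statements $L/N\to\beta\in(0,\infty)$, and $\Lambda=\Lambda_N$ may depend on $N$ in any way. A \emph{limit distribution} is a weak limit of $\E\mu_N$ along a subsequence, for some choice of the sets $\Lambda_N$.

In \cite{TW2} the moments were expressed through counts of solutions of linear equations in $\Lambda$, and the Marchenko--Pastur distribution was obtained for $k_p=2^p$. Two questions were left open there. The first asks for the limit distribution for other exponents, such as $k_p=p^a$. The second asks whether the limit for $k_p=p-1$ and $L=N$ has an atom at zero. We treat both questions for all exponent sets at once.

Our first result is a classification. We call a \emph{profile} a finite or countable family of functions $f_i:G_i\to[0,1]$ with $\sum_i\int f_i\le1$. Here each $G_i$ is a locally compact abelian group which has no compact open subgroup, and in which integer dilations do not decrease Haar measure. To each profile $\cP$ we attach a measure $\mu_\cP$ by an explicit formula for its moments. Theorem \ref{thm:class} states that the limit distributions are exactly the measures $\mu_\cP$. Each $f_i$ describes an additively structured part of $\Lambda$, and the remaining exponents behave like independent rows. It follows that the limits which define the moments in \cite{TW2} do not exist for every sequence $\{k_p\}$. In fact, a single sequence can have every $\mu_\cP$ as a subsequential limit.

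Our second result is that all these measures are continuous, except for the atom forced by the rank. Let $\lambda_1,\ldots,\lambda_{\min(N,L)}$ be the squared singular values of $\V$. Theorem \ref{thm:count} states that for every $\Lambda$, every $t\ge2$ and every interval $I$ of length $e^{-t}$,
\[
\E\,\#\{i:\lambda_i\in I\}\le 1+C\,(N+L)\,\frac{\log t}{t},
\]
where $C$ is an absolute constant. No bound on the size of the exponents is needed. When the exponents are the first $N$ terms of a fixed sequence and the limit exists, we also obtain a density on $(0,\infty)$.

Our third result describes the tails. The empty profile gives the Marchenko--Pastur distribution. For every other profile, Theorem \ref{thm:tail} gives
\[
-\log\mu_\cP\big([x,\infty)\big)\sim\frac{x\log x}{\gamma},\qquad \gamma=\max_i\int f_i .
\]
Thus the Marchenko--Pastur distribution is the only limit distribution with compact support. It occurs exactly when the equation $a+b=c+d$ has $o(N^3)$ solutions in $\Lambda$. This covers the primes and the polynomials of degree at least two. The polynomial case alone can also be deduced from the criterion of Bai and Zhou \cite{BZ}, and related matrices with quadratic phases are treated in \cite{ALY}. Exponents of the form $\lfloor Ng(p/N)\rfloor$ were considered in \cite{RD}.

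The proofs use several ideas from other areas. Describing limits of additive structures by functions on topological groups is due to Szegedy \cite{Sz} in the compact case. Locally compact models of sets with small doubling come from \cite{Hr,BGT}, and our construction for a single structured part is close to the one in \cite{Tao}. The splitting into parts that do not interact follows the pattern of concentration--compactness \cite{Li}. Bounding a logarithmic average by subharmonicity is Herman's method \cite{He}, and Craig and Simon \cite{CS} deduced logarithmic continuity of a density of states from a bound of this kind. Here the complex variable is either one node or a rotation of some of the nodes against the others.

The paper is organized as follows. Section \ref{sec:prelim} collects notation and known results. In Section \ref{sec:trlog} we bound the trace logarithm from below, and in Section \ref{sec:atoms} we use this bound to exclude atoms. Section \ref{sec:class} contains the classification and is independent of the two preceding sections. The tails are computed in Section \ref{sec:tail}, and the last section gives examples.

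\section{Preliminaries}\label{sec:prelim}

\subsection{Random Matrix Theory}

We write $\mathrm{tr}_N=\frac1N\mathrm{Tr}$ and $x_+=\max(x,0)$. We use the \emph{rank inequality} \cite[Appendix A]{BS}: if two matrices differ by a matrix of rank $R$, then for every $x\ge0$ their numbers of singular values above $x$ differ by at most $R$. In particular, changing one phase changes $\mu_N([0,x])$ by at most $1/N$. By the bounded differences inequality and the Borel--Cantelli lemma, weak convergence of $\E\mu_N$ implies almost sure weak convergence of $\mu_N$ to the same limit. Translating $\Lambda$ multiplies the columns of $\V$ by numbers of modulus one, so it does not change $\mu_N$.

It is convenient to express the moments through flows. By a \emph{graph} we mean a finite connected directed multigraph with at least one edge, loops allowed, in which every vertex has equal in--degree and out--degree. Every cut of a graph has as many edges in one direction as in the other, so there are no bridges. We write $\mathsf e$ and $\mathsf v$ for the numbers of edges and vertices, and $c=\mathsf e-\mathsf v+1$. Trees and cycles are understood without orientation.

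A \emph{flow} on a graph $H$ with values in an abelian group $G$ assigns an element $k_e\in G$ to each edge $e$, so that the incoming and outgoing sums agree at every vertex. Flows are parametrized by their values on the $c$ edges outside a spanning tree. If $G$ is locally compact with a given Haar measure, we define
\[
\tau\big(H;(\psi_e)\big):=\int_{G^c}\prod_e\psi_e(k_e).
\]
We write $\tau(H,\psi)$ when all the $\psi_e$ equal $\psi$. A change of tree acts on $G^c$ by a matrix in $GL_c(\Z)$, so the integral does not depend on the tree. Every edge lies outside some spanning tree. Hence, if $|\psi_e|\le1$ and $\|\psi_e\|_1\le M$ for all $e$, then
\begin{equation}\label{eq:L1}
\big|\tau\big(H;(\psi_e)\big)\big|\le M^{c-1}\min_e\|\psi_e\|_1 .
\end{equation}
On $\Z^d$ we always give each point mass $1/N$, and we write $\tau_N$ in place of $\tau$.

Let $\rho$ be a partition of $\{1,\ldots,r\}$ with $|\rho|$ blocks. Let $H_\rho$ be the graph whose vertices are the blocks and whose $j$--th edge goes from the block of $j-1$ to the block of $j$, with indices taken modulo $r$. Expand the trace and group the column indices according to which of them coincide. As in \cite{TW2}, this gives
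\begin{equation}\label{eq:moments}
\E\,\mathrm{tr}_N(\V\V^*)^r=\sum_\rho\frac{L(L-1)\cdots(L-|\rho|+1)}{N^{|\rho|}}\;\tau_N(H_\rho,\one_\Lambda).
\end{equation}
The limits of $\tau_N(H_\rho,\one_\Lambda)$ are the \emph{expansion coefficients} $K_\rho$. They lie in $[0,1]$ by (\ref{eq:L1}). If $\Pi_\beta$ is a Poisson variable of mean $\beta$, then $\E\,\Pi_\beta^r=\sum_\rho\beta^{|\rho|}$, so the limit moments are at most those of $\Pi_\beta$. Therefore, whenever all the $K_\rho$ exist, $\E\mu_N$ converges to the unique measure with moments $\sum_\rho\beta^{|\rho|}K_\rho$.

\begin{remark}\label{rem:embed}
Formula (\ref{eq:moments}) also holds for exponents in $\Z^d$ and uniform phases in $[0,1]^d$. Given such a set $\Lambda$, the map $x\mapsto\sum_jM^jx_j$ is injective on sums of at most $N$ elements of $\Lambda$ once the integer $M$ is large. It then preserves $\tau_N(H,\one_\Lambda)$ for all $H$ with at most $N$ edges. Hence exponents in $\Z^d$, even with $d$ depending on $N$, give the same limits as exponents in $\Z$.
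\end{remark}

\subsection{Additive Combinatorics}

Let $H^{(n)}$ be the graph with two vertices and $n$ edges in each direction between them. For a finitely supported real function $\psi$ on $\Z^d$, put
\[
\|\psi\|_U^4:=\tau_N(H^{(2)},\psi)=\frac1{N^3}\sum_{x_1+x_2=x_3+x_4}\psi(x_1)\psi(x_2)\psi(x_3)\psi(x_4).
\]
The \emph{additive energy} of a set $A$ is $\mathcal E(A):=N^3\|\one_A\|_U^4$. We write $nA$ for the $n$--fold sumset and $n\cdot A$ for the dilate $\{na:a\in A\}$. The following facts about finite nonempty subsets of an abelian group can be found in \cite[Chapters 2 and 6]{TV}.

\begin{itemize}
\item \emph{Triangle inequality.} $|A-A''|\,|A'|\le|A-A'|\,|A'-A''|$.
\item \emph{Pl\"unnecke--Ruzsa inequality.} If $|A-A|\le C|A|$, then $|jA-lA|\le C^{j+l}|A|$.
\item \emph{Covering lemma.} If $|S+A|\le C|A|$, then $S\subset X+A-A$ for some $X$ with $|X|\le C$.
\item \emph{Balog--Szemer\'edi--Gowers theorem.} For every $\epsilon>0$ there is $\eta>0$ with the following property. If $|R|\le N$ and $\mathcal E(R)\ge\epsilon N^3$, then some $A\subset R$ has $|A|\ge\eta N$ and $|A-A|\le N/\eta$.
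\end{itemize}

\section{Trace Logarithm Inequality}\label{sec:trlog}

For consecutive exponents and $L=N$, the formula in \cite{TW2} gives $\E\,\mathrm{tr}_N\log(\V\V^*)=-\log N$. This diverges, and so it does not bound the mass of the limit near zero. We show that a regularized trace logarithm is bounded below, uniformly in $N$ and in the exponents.

\begin{theorem}\label{thm:trlog}
Let $\Lambda$ be any set of $N$ integers and let $L=N$. For every $t\ge1$,
\[
\E\,\mathrm{tr}_N\log\big(e^{-t}\mathbf I+\V\V^*\big)\ge-2\log t-3 .
\]
\end{theorem}

\begin{proof}
Let $\V_{p,l}$ consist of the first $p$ rows and the first $l$ columns of $\V$. Define
\[
\mathbf M_{p,l}:=e^{-t}\mathbf I_p+\V_{p,l}\V_{p,l}^*,\qquad \Phi(p,l):=\E\log\det\mathbf M_{p,l},\qquad\Phi(0,l):=0 .
\]
Clearly $\Phi(p,l)\ge-tp$.

Condition on the first $l$ phases and write $\mathbf M_{p,l}=\mathbf T\,\mathrm{diag}(\delta_1,\ldots,\delta_p)\,\mathbf T^*$, where $\mathbf T$ is lower triangular with unit diagonal. Then $\delta_1\cdots\delta_j=\det\mathbf M_{j,l}$ for $j\le p$. Let $v=N^{-1/2}(z^{k_j})_{j\le p}$ be the next column. Since the exponents increase,
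\[
(\mathbf T^{-1}v)_j=N^{-1/2}z^{k_j}Q_j(1/z),
\]
where $Q_j$ is a polynomial with $Q_j(0)=1$. Hence
\[
\frac{\det\mathbf M_{p,l+1}}{\det\mathbf M_{p,l}}=1+v^*\mathbf M_{p,l}^{-1}v=1+\frac1N\sum_{j\le p}\frac{|Q_j(1/z)|^2}{\delta_j}.
\]
The logarithm of a sum of squared moduli of polynomials is subharmonic, so its mean over the unit circle is at least its value at the origin. For an integer $b$ with $1\le b\le p$, we keep the last $b$ terms of the sum and use the inequality between the arithmetic and geometric means. This gives
\[
\Phi(p,l+1)-\Phi(p,l)\ge\E\log\Big(\frac1N\sum_{j=p-b+1}^p\frac1{\delta_j}\Big)\ge\log\frac bN-\frac{\Phi(p,l)-\Phi(p-b,l)}{b}.
\]
Equivalently,
\begin{equation}\label{eq:rec}
\Phi(p,l+1)\ge\Big(1-\frac1b\Big)\Phi(p,l)+\frac1b\,\Phi(p-b,l)-\log\frac Nb .
\end{equation}

With $b=1$ we obtain $\Phi(N,N)\ge-N\log N$, which proves the theorem for $t\ge\sqrt N$. Suppose now that $t<\sqrt N$, and take $b=\lceil N/t^2\rceil$. Then $b\le N$ and $b\le 2N/t^2$. Let $B_l$ be a binomial variable with parameters $l$ and $1/b$, and put $h(p,l):=b+\E(p-bB_l)_+$. We claim that for $0\le p\le N$,
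\[
\Phi(p,l)\ge-l\log\frac Nb-t\,h(p,l).
\]
If $l=0$ or $p<b$, this follows from $\Phi(p,l)\ge-tp$. Otherwise it follows from (\ref{eq:rec}) by induction on $l$, because
\[
h(p,l+1)=\Big(1-\frac1b\Big)h(p,l)+\frac1b\,h(p-b,l).
\]
The variable $bB_N$ has mean $N$ and variance at most $Nb$, so $h(N,N)\le b+\frac12\sqrt{Nb}$. Therefore
\[
\Phi(N,N)\ge-2N\log t-\frac{2N}t-\frac N{\sqrt2}\ge-N(2\log t+3). \qedhere
\]
\end{proof}

\section{Absence of Atoms}\label{sec:atoms}

Theorem \ref{thm:trlog} controls the eigenvalues near zero for square matrices. We now reduce every other point of the spectrum, and every aspect ratio, to that case.

\begin{theorem}\label{thm:count}
There is an absolute constant $C$ with the following property. Let $\Lambda$ be any set of $N$ integers, let $L\ge1$, and let $\lambda_1,\ldots,\lambda_{\min(N,L)}$ be the squared singular values of $\V$. For every $t\ge2$ and every interval $I$ of length $e^{-t}$,
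\[
\E\,\#\{i:\lambda_i\in I\}\le1+C\,(N+L)\,\frac{\log t}{t}.
\]
\end{theorem}

\begin{proof}
Since $\sum_i\lambda_i=L$, at most $L/t$ of the $\lambda_i$ exceed $t$. We may therefore assume that $I$ contains a point $x\in[0,t]$.

If $\min(N,L)$ is odd, delete one row (when $N\le L$) or one column (when $L<N$), keeping the normalization $N^{-1/2}$. By interlacing, this lowers the count by at most one. So we may assume that there are $2n$ singular values, with $n\ge1$.

Let $I_1$ and $I_2$ be the sets of the first $n$ and the last $n$ rows. Let $J_+$ and $J_-$ be two fixed disjoint sets of $n$ columns. These define four $n\times n$ blocks of $\V$. For a block $\mathbf B$ with singular values $s_j$, put
\[
\Theta(\mathbf B):=\sum_j\min\big(t,(\log s_j^{-2})_+\big),
\]
and let $\Theta$ be the sum of these four quantities. Each block is $\sqrt{n/N}$ times a square matrix of the form (\ref{eq:V}). Moreover,
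\[
\min\big(t,(\log y^{-1})_+\big)\le\log2+y-\log(e^{-t}+y)\qquad(y\ge0).
\]
Theorem \ref{thm:trlog} therefore gives
\begin{equation}\label{eq:theta}
\E\,\Theta\le4n\Big(\log\frac Nn+2\log t+5\Big)\le C_1N\log t .
\end{equation}

In the singular value decomposition of each block, replace by $1$ every $s_j$ with $s_j^2<e^{-t}$. Call the new blocks $\tilde{\mathbf B}$ and the new matrix $\tilde\V$. If $R$ is the total number of replacements, then
\[
R\le\Theta/t,\qquad\log|\det\tilde{\mathbf B}|^2\ge-\Theta(\mathbf B),\qquad\mathrm{Tr}(\tilde\V\tilde\V^*)\le L+R .
\]

Next we rotate the two groups of nodes in opposite directions. Put $\kappa_p:=2k_p-2k_n-1$. These integers increase with $p$, are negative on $I_1$, and are positive on all other rows. For $|\zeta|=1$, let $\V(\zeta)$ be obtained from $\V$ by multiplying the entry $(p,q)$ by $\zeta^{\pm\kappa_p}$ whenever $q\in J_\pm$. Define $\tilde\V(\zeta)$ from $\tilde\V$ in the same way. The difference of these two matrices has rank at most $R$. Up to column factors of modulus one, $\V(\zeta)$ is the matrix (\ref{eq:V}) with $z_q$ replaced by $\zeta^{\pm2}z_q$ for $q\in J_\pm$. Hence its singular values have the same joint distribution as those of $\V$.

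Let $\tilde\lambda_i(\zeta)$ be the squared singular values of $\tilde\V(\zeta)$. By the Cauchy--Binet formula,
\[
\chi(\zeta):=\prod_{i=1}^{2n}\big(\tilde\lambda_i(\zeta)-x\big)=\sum_{j=0}^{2n}(-x)^{2n-j}\sum_{|P|=|J|=j}\big|\det\tilde\V(\zeta)_{P,J}\big|^2 ,
\]
where $P$ and $J$ range over sets of rows and of columns. This is a Laurent polynomial in $\zeta$, and we now find its leading coefficient.

Write $\kappa(P)=\sum_{p\in P}\kappa_p$. Each minor is a combination of monomials $\zeta^{\kappa(P_+)-\kappa(P_-)}$, where $P_\pm\subset P$ is the set of rows matched with the columns in $J\cap J_\pm$. Since $|P_\pm|\le n$, we have
\[
\kappa(I_1)\le\kappa(P_\pm)\le\kappa(I_2),
\]
with equality only for $P_\pm=I_1$ and $P_\pm=I_2$ respectively. So all exponents lie in $[-\Delta,\Delta]$, where $\Delta:=\kappa(I_2)-\kappa(I_1)$. The values $\pm\Delta$ occur only in the minor with $P=I_1\cup I_2$ and $J=J_+\cup J_-$. In that minor, the coefficient of $\zeta^{\Delta}$ is, up to sign, the product of two of the block determinants, and the coefficient of $\zeta^{-\Delta}$ is the product of the other two.

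Thus the leading term of $\chi$ has degree $2\Delta$, and its coefficient has modulus $\prod|\det\tilde{\mathbf B}|$, whatever the value of $x$. Let $d\zeta$ denote the uniform probability measure on the circle. Jensen's formula gives
\[
\int\log|\chi(\zeta)|\,d\zeta\ge-\Theta/2 .
\]
A factor of $\chi$ with $\tilde\lambda_i\in I$ contributes at most $-t$ to $\log|\chi|$. Any other factor contributes at most $\log(1+t)+\tilde\lambda_i$. Therefore
\[
t\int\#\{i:\tilde\lambda_i(\zeta)\in I\}\,d\zeta\le\frac\Theta2+2n\log(1+t)+L+R .
\]
By the rank inequality, the count for $\V(\zeta)$ exceeds the count for $\tilde\V(\zeta)$ by at most $2R\le2\Theta/t$. Taking expectations and using (\ref{eq:theta}) completes the proof.
\end{proof}

\begin{cor}\label{cor:atoms}
Every limit distribution has the form $(1-\beta)_+\delta_0+\mu'$, where $\mu'$ is a positive measure with
\[
\mu'(I)\le C(1+\beta)\frac{\log t}t
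\]
for every $t\ge2$ and every open interval $I$ of length $e^{-t}$. In particular, $\mu'$ has no atoms.
\end{cor}

\begin{proof}
We have $\mu_N=(1-L/N)_+\delta_0+\frac1N\sum_i\delta_{\lambda_i}$. Apply Theorem \ref{thm:count} and the portmanteau theorem.
\end{proof}

The order on $\Z$ is essential in these proofs. If the phases are uniform on the $N$--th roots of unity and $\Lambda=\Z/N\Z$, then the eigenvalues are the multiplicities of the nodes, and the limit is the Poisson distribution.

\begin{cor}\label{cor:ac}
Let $\Lambda_N$ consist of the first $N$ terms of a fixed increasing sequence of integers, and suppose that $\E\mu_N\to\mu$ along all $N$. Then $\mu=(1-\beta)_+\delta_0+g(x)\,dx$ with $0\le g(x)\le(1+\beta)/x$.
\end{cor}

\begin{proof}
By Corollary \ref{cor:atoms}, the function $T(x):=\mu((x,\infty))$ is continuous for $x>0$. Fix $a>1$ and let $N'=\lfloor aN\rfloor$. The matrix $\sqrt{N'}\,\V$ at size $N'$ is obtained from $\sqrt N\,\V$ at size $N$ by adding $(a-1)(1+\beta)N+o(N)$ rows and columns in total. Count the squared singular values above $xN'$ and use the rank inequality. In the limit,
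\[
a\,T(x)\le T(ax)+(a-1)(1+\beta).
\]
Hence $\mu((x,ax])\le(a-1)(1+\beta)$ for all $x>0$ and $a>1$, which gives the density on $(0,\infty)$. The mass at zero is given by Corollary \ref{cor:atoms}.
\end{proof}

\section{Classification of the Limit Distributions}\label{sec:class}

\subsection{Profiles and Their Expansion Coefficients}

\begin{definition}
A second countable locally compact abelian group $G$ is \emph{admissible} if it has no compact open subgroup, and if its Haar measure satisfies $|n\cdot S|\ge|S|$ for every compact $S\subset G$ and every integer $n\ge1$.

A \emph{profile} is a finite or countable family $\cP=\{(G_i,f_i)\}$, possibly empty. Each $G_i$ is an admissible group with a chosen Haar measure, each $f_i:G_i\to[0,1]$ is measurable with $\int f_i>0$, and $\sum_i\int f_i\le1$. If $\cP$ is nonempty, we put $\gamma(\cP):=\max_i\int f_i$.
\end{definition}

For every set $\Lambda$ of size $N$, the numbers $\tau(H)=\tau_N(H,\one_\Lambda)$ obey three rules.
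\begin{enumerate}
\item[(R1)] If $H$ is a single loop, then $\tau(H)=1$.
\item[(R2)] If $H$ is the union of two graphs $H_1$ and $H_2$ with exactly one vertex and no edge in common, then $\tau(H)=\tau(H_1)\tau(H_2)$.
\item[(R3)] If two edges $e$ and $e'$ form a cut, then $\tau(H)=\tau(H/e)$, where $H/e$ is obtained by contracting $e$.
\end{enumerate}
The first two are immediate. For (R3), the flows on $H$ correspond bijectively to the flows on $H/e$, every flow has $k_e=k_{e'}$, and $\one_\Lambda^2=\one_\Lambda$.

We call $H$ \emph{irreducible} if none of these rules applies. An irreducible graph has at least two vertices, no loop and no cut vertex, and each of its cuts has at least four edges. For a profile $\cP$ we define
\begin{equation}\label{eq:irr}
\tau(H,\cP):=\sum_i\tau(H,f_i)\qquad\text{for irreducible }H,
\end{equation}
and we extend $\tau(\cdot,\cP)$ to all graphs by (R1)--(R3). Proposition \ref{prop:real} below shows that the result does not depend on the order in which the rules are applied. To prove that $\tau_N(H,\one_\Lambda)\to\tau(H,\cP)$ for all $H$, it is enough to consider irreducible graphs.

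The next lemma explains the form of (\ref{eq:irr}). An irreducible graph does not detect a part of $\Lambda$ with small energy, and it does not mix parts with different structures.

\begin{lemma}\label{lem:count}
Let $H$ be irreducible, and let $\psi_e:\Z^d\to[-1,1]$ be finitely supported with $\|\psi_e\|_1\le M$. There is a constant $C$, depending only on $H$ and $M$, such that the following hold.
\begin{enumerate}
\item[(a)] $|\tau_N(H;(\psi_e))|\le C\min_e\|\psi_e\|_U$.
\item[(b)] If two distinct edges carry the functions $\one_A$ and $\one_B$, then
\[
|\tau_N(H;(\psi_e))|\le\frac CN\max_{h,\pm}|A\cap(h\pm B)| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\hat\psi(x):=\frac1N\sum_k\psi(k)e^{2\pi i\langle k,x\rangle}$, and give $\T^d$ the measure $N\,dx$. Then
\[
\|\hat\psi_e\|_\infty\le M,\qquad\|\hat\psi_e\|_2^2\le M,\qquad\|\hat\psi_e\|_4=\|\psi_e\|_U .
\]
Attach a variable in $\T^d$ to each vertex and set one of them equal to zero. Let $e^-$ and $e^+$ be the tail and the head of $e$. By orthogonality of characters,
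\[
\tau_N(H;(\psi_e))=\int\prod_e\hat\psi_e(x_{e^+}-x_{e^-}).
\]
If $T_1$ and $T_2$ are spanning trees with no common edge, the Cauchy--Schwarz inequality gives, for any functions $g_e$,
\begin{equation}\label{eq:trees}
\Big|\int\prod_eg_e(x_{e^+}-x_{e^-})\Big|\le\prod_{e\in T_1\cup T_2}\|g_e\|_2\prod_{e\notin T_1\cup T_2}\|g_e\|_\infty .
\end{equation}
By the theorem of Nash-Williams and Tutte \cite{Di}, two such trees exist in any multigraph in which every partition of the vertices into $p\ge2$ classes is crossed by at least $2(p-1)$ edges. In $H$ every such partition is crossed by at least $2p$ edges. So for any given edge $e$ there are two such trees that avoid $e$. Exchanging $e$ for a suitable edge of $T_1$ gives a second pair, with $e\in T_1$.

Let $\delta=\|\psi_e\|_U$, which we may assume to be positive. Write $\hat\psi_e=g'+g''$, where $g''$ is the restriction of $\hat\psi_e$ to the set where $|\hat\psi_e|>\delta$. Then $\|g'\|_\infty\le\delta$ and $\|g''\|_2^2\le\delta^{-2}\|\hat\psi_e\|_4^4=\delta^2$. Apply (\ref{eq:trees}) with the first pair of trees to $g'$, and with the second pair to $g''$.

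(b) Let $e$ and $e'$ be the two edges. Since $H$ has no loop and no cut vertex, they lie on a common cycle. Choose a spanning tree containing all of this cycle except $e$. Fix the values of the flow on the $c-1$ other edges outside the tree. Then $k_e=h\pm k_{e'}$ for a fixed $h$ and a fixed sign. Summing first over $k_e$, and then over the fixed values, gives the bound with $C=M^{c-1}$.
\end{proof}

\subsection{From Exponents to Profiles}

\begin{prop}\label{prop:struct}
Let $\Lambda_N\subset\Z$ have size $N$, for $N$ in an infinite set. There are a profile $\cP$ and a subsequence along which $\tau_N(H,\one_{\Lambda_N})\to\tau(H,\cP)$ for every graph $H$.

Moreover, if $\cP$ is nonempty and $0<\gamma'<\gamma(\cP)$, then there is a constant $C$ such that infinitely many of the $\Lambda_N$ contain a set $A$ with $|A|\ge\gamma'N$ and $|A-A|\le CN$.
\end{prop}

\begin{proof}
Fix a nonprincipal ultrafilter $\omega$ on the index set, and let $\Gamma$ be the corresponding ultrapower of $\Z$. A sequence of sets $A_N\subset\Z^c$ defines an \emph{internal} set $A\subset\Gamma^c$, of measure $\nu(A):=\lim_\omega|A_N|/N^c$. On a countable union of internal sets of finite measure, $\nu$ extends to the Loeb measure. We use two standard properties of this measure \cite{Ke}. Measurable sets of finite measure can be approximated from inside by internal sets, and integrals over $\Gamma^c$ can be computed as iterated integrals in any order. The sets $\Lambda_N$ define an internal set $\Lambda$ with $\nu(\Lambda)=1$. On internal step functions, we write $\tau_\omega$ and $\|\cdot\|_U$ for the limits along $\omega$.

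\medskip\noindent\emph{Step 1: splitting the exponents.}
Call an internal set $A$ \emph{structured} if $\nu(A)>0$ and $\nu(A-A)<\infty$. Call two structured sets $A$ and $B$ \emph{equivalent} if $\nu(A-B)<\infty$. This is an equivalence relation, by the triangle inequality. A finite union of equivalent structured sets is structured and belongs to the same class. By the Pl\"unnecke--Ruzsa inequality, $B$ is equivalent to every set $h\pm B$ with $h\in\Gamma$. If $A\cap(h\pm B)$ has positive measure, then it is structured and equivalent to both $A$ and $h\pm B$. Hence, for inequivalent $A$ and $B$,
\begin{equation}\label{eq:transv}
\lim_\omega\frac1N\max_{h,\pm}|A_N\cap(h\pm B_N)|=0 .
\end{equation}

Put $R_0=\Lambda$. Given $R_n$, choose a structured set $A_{n+1}\subset R_n$ whose measure is at least half of the supremum over all such sets, and put $R_{n+1}=R_n\setminus A_{n+1}$. If there is no such set, take $A_{n+1}=\emptyset$. The $A_n$ are disjoint, so $\nu(A_n)\to0$. The Balog--Szemer\'edi--Gowers theorem then implies that $\|\one_{R_n}\|_U\to0$.

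Let $i$ index the equivalence classes that occur, and let $B_{i,n}$ be the union of those among $A_1,\ldots,A_n$ that lie in class $i$. Let $H$ be irreducible. By Lemma \ref{lem:count}(a), applied to one edge at a time, removing $R_n$ from $\Lambda$ changes $\tau_\omega(H,\one_\Lambda)$ by $O(\|\one_{R_n}\|_U)$. Expand what remains by multilinearity. By Lemma \ref{lem:count}(b) and (\ref{eq:transv}), all terms involving two different classes vanish. Therefore
\begin{equation}\label{eq:split}
\tau_\omega(H,\one_\Lambda)=\lim_{n\to\infty}\sum_i\tau_\omega(H,\one_{B_{i,n}}).
\end{equation}

\medskip\noindent\emph{Step 2: the group of a class.}
Fix a class, and list its nonempty sets $B_{i,n}$ as $B_1\subset B_2\subset\cdots$. Let $P_j$ be the $j$--fold sumset of $B_j\cup(-B_j)\cup\{0\}$. It has finite measure by the Pl\"unnecke--Ruzsa inequality. The union $\Gamma_0$ of the $P_j$ is a subgroup of $\Gamma$. Put $\varphi_n:=\one_{B_n}*\one_{-B_n}$, the convolution being taken with respect to $\nu$, and define
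\[
|h|:=\sum_{n\ge1}2^{-n}\|\varphi_n(\cdot-h)-\varphi_n\|_2\qquad(h\in\Gamma_0).
\]
This defines a translation invariant pseudometric. Let $G$ be the Hausdorff completion of $\Gamma_0$, and let $\pi:\Gamma_0\to G$ be the natural homomorphism.

Each $P_j$ is totally bounded. To see this, note that $\varphi_n(\cdot-h)=\one_{B_n}*\one_{h-B_n}$. At finite $N$, the functions $\one_{h-B_n}$ with $h\in P_j$ lie in the unit ball of $\ell^2(P_j-B_n)$. On this space, convolution with $\one_{B_n}$ has squared Hilbert--Schmidt norm $|B_n|\,|P_j-B_n|/N^2$, which is bounded along $\omega$. So this operator is within $\epsilon$ of an operator of bounded norm and of rank $O(\epsilon^{-2})$. It follows that the translates $\varphi_n(\cdot-h)$, $h\in P_j$, have a $2\epsilon$--net whose size is bounded independently of $N$. Since the series defining $|h|$ converges uniformly, the claim follows.

If $h\notin2B_1-2B_1$, then $\varphi_1$ and $\varphi_1(\cdot-h)$ have disjoint supports, so $|h|\ge\|\varphi_1\|_2/2>0$. Thus some ball around zero is contained in $P_4$. Consequently $G$ is locally compact and second countable, and the preimage of every compact set lies in some $P_j$. The map $\pi$ is measurable, because the functions $h\mapsto|h-h_0|$ are. The image of $\nu$ under $\pi$ is a nonzero Radon measure, invariant under the dense subgroup $\pi(\Gamma_0)$. It is therefore a Haar measure, and we equip $G$ with it.

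We check that $G$ is admissible. Suppose that $S$ is a compact open subgroup. Then $\pi^{-1}(S)$ is a group of finite positive measure, and it contains an internal set $A$ with more than half of that measure. Finite sets of integers satisfy $|A+A|\ge2|A|-1$, so $\nu(A+A)\ge2\nu(A)$, a contradiction. Next, let $S$ be any compact set and let $A\subset\pi^{-1}(S)$ be internal. Then $n\cdot A\subset\pi^{-1}(n\cdot S)$ and $\nu(n\cdot A)=\nu(A)$. Taking the supremum over $A$ gives $|n\cdot S|\ge|S|$.

\medskip\noindent\emph{Step 3: the function of a class.}
Let $g_n:G\to[0,1]$ be a Borel density of the image of $\one_{B_n}\nu$ under $\pi$. Put $u:=\one_{B_n}-g_n\circ\pi$ on $\Gamma_0$. Then
\begin{equation}\label{eq:orth}
\int u\cdot(g\circ\pi)\,d\nu=0\qquad\text{for every bounded Borel function }g\text{ on }G .
\end{equation}
Define $\tau_\omega$ and $\|\cdot\|_U$ for bounded integrable functions on $\Gamma_0$ by Loeb integrals over the flows. Inequality (\ref{eq:L1}) remains valid, and internal step functions are dense in $L^1$. So Lemma \ref{lem:count}(a) holds for these functions as well.

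Let $\tilde u(x)=u(-x)$. By (\ref{eq:orth}), $u*(g\circ\pi)=0$ for every bounded Borel $g$. Hence
\[
u*\tilde u*u=u*\one_{-B_n}*\one_{B_n}=u*\varphi_n .
\]
By the Cauchy--Schwarz inequality, $u*\varphi_n$ is bounded and Lipschitz for the pseudometric. It is therefore of the form $g\circ\pi$ with $g$ bounded and continuous. Using (\ref{eq:orth}) again,
\[
\|u\|_U^4=\int u\cdot(u*\tilde u*u)\,d\nu=0 .
\]
By Lemma \ref{lem:count}(a), and since $\pi$ is a measure preserving homomorphism, every irreducible $H$ satisfies
\[
\tau_\omega(H,\one_{B_n})=\tau_\omega(H,g_n\circ\pi)=\tau(H,g_n).
\]
The functions $g_n$ increase almost everywhere to a function $f$ with $\int f=\lim_n\nu(B_n)>0$.

Doing this for each class gives a profile $\cP=\{(G_i,f_i)\}$, since different classes occupy disjoint parts of $\Lambda$. By (\ref{eq:split}) and monotone convergence, $\tau_\omega(H,\one_\Lambda)=\tau(H,\cP)$ for every irreducible $H$. There are countably many graphs, so these limits along $\omega$ are attained along one subsequence. For the last assertion, take $A=B_{i,n}$, where $\int f_i=\gamma(\cP)$ and $n$ is large.
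\end{proof}

\subsection{From Profiles to Exponents}

\begin{prop}\label{prop:real}
For every profile $\cP$ there are sets $\Lambda_N\subset\Z$ of size $N$ such that $\tau_N(H,\one_{\Lambda_N})\to\tau(H,\cP)$ for every graph $H$.
\end{prop}

\begin{proof}
It is enough to treat irreducible graphs. By (\ref{eq:L1}), changing the functions $f_i$ by a small total amount in $L^1$ changes (\ref{eq:irr}) by a small amount. By a diagonal argument, we may therefore make such changes freely. So we assume that $\cP$ is finite, that each $f_i$ is continuous with compact support, and that $\sum_i\int f_i<1$.

Consider one pair $(G,f)$. We use the structure theory in \cite[\S9]{HR}. The support of $f$ lies in an open, compactly generated subgroup, which has the form $\R^a\times\Z^b\times S$ with $S$ compact. We have $a\ge1$, since otherwise $S$ would be a compact open subgroup of $G$. Every neighborhood of zero in $S$ contains a closed subgroup $S'$ with $S/S'\cong\T^m\times F$, where $F$ is finite.

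Apply admissibility to the set $[0,1]^a\times\{0\}\times S$ and to a prime $p$. This shows that $p\cdot S$ has index at most $p^a$ in $S$. Hence $p\cdot F$ has index at most $p^a$ in $F$ for every prime $p$, and so $F$ is generated by $a$ elements.

If $S'$ lies in a small enough neighborhood of zero, averaging $f$ over $S'$ changes it little in $L^1$. The averaged function passes to the quotient by $S'$ with the same values of $\tau$. Thus we may assume that
\[
G=\R^a\times\Z^b\times\T^m\times F,
\]
and that there is a surjective homomorphism $\sigma:\Z^a\to F$. The Haar measure is some constant $w$ times the product of Lebesgue measure, counting measure and the uniform probability measure.

Choose $\alpha\in\R^m$ with $1,\alpha_1,\ldots,\alpha_m$ linearly independent over $\mathbb Q$. Define the homomorphism
\[
\pi_N:\Z^a\times\Z^b\to G,\qquad\pi_N(x,y):=\big((wN)^{-1/a}x,\;y,\;x_1\alpha,\;\sigma(x)\big).
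\]
The map $x\mapsto(x_1\alpha,\sigma(x))$ has dense image in $\T^m\times F$, so each nontrivial character of this group pulls back to a nontrivial character of $\Z^a$. By Weyl's criterion, the image under $\pi_N$ of the measure with mass $1/N$ at each point converges vaguely to the Haar measure. Hence $\psi_N:=f\circ\pi_N$ satisfies
\[
\|\psi_N\|_1\to\int f,\qquad\tau_N(H,\psi_N)\to\tau(H,f).
\]

Select each point $x$ independently with probability $\psi_N(x)$, and let $A$ be the resulting set. In the expansion of $\E\|\one_A-\psi_N\|_U^4$, a quadruple contributes only if each of its points is repeated. The support of $\psi_N$ has $O(N)$ points, so this expectation is $O(1/N)$. Also $|A|/N\to\int f$ in probability. By Lemma \ref{lem:count}(a), we can fix sets $A=A_N$ with $|A|/N\to\int f$ and $\tau_N(H,\one_A)\to\tau(H,f)$ for all irreducible $H$.

Do this for each pair of $\cP$, using disjoint sets of coordinates in a large lattice $\Z^d$. Translate each set by a new basis vector, so that the sets become disjoint. This does not change $\tau_N$, since constant functions are flows. Finally, add further new basis vectors until the union $\Lambda_N$ has exactly $N$ elements. The added vectors have energy at most $2N^2$. Two different sets $A$ and $A'$ of the construction satisfy $|A\cap(h\pm A')|\le1$. Lemma \ref{lem:count} now gives $\tau_N(H,\one_{\Lambda_N})\to\sum_i\tau(H,f_i)$ for irreducible $H$. Remark \ref{rem:embed} transfers the sets to $\Z$.
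\end{proof}

\subsection{The Limit Distributions}

We can now state the classification.

\begin{theorem}\label{thm:class}
Let $L/N\to\beta\in(0,\infty)$. For every profile $\cP$ there is a unique probability measure $\mu_\cP$ on $[0,\infty)$ with moments
\[
m_r=\sum_\rho\beta^{|\rho|}\,\tau(H_\rho,\cP),
\]
where $\rho$ ranges over the partitions of $\{1,\ldots,r\}$. These measures are exactly the limit distributions. More precisely:
\begin{enumerate}
\item[(a)] every sequence of exponent sets has a subsequence along which $\mu_N\to\mu_\cP$ almost surely, for some profile $\cP$;
\item[(b)] for every profile $\cP$ there are exponent sets $\Lambda_N$ such that $\mu_N\to\mu_\cP$ almost surely.
\end{enumerate}
The empty profile gives the Marchenko--Pastur distribution of mean $\beta$.
\end{theorem}

\begin{proof}
The existence of $\mu_\cP$ and statement (b) follow from Proposition \ref{prop:real} and the discussion of (\ref{eq:moments}). Statement (a) follows in the same way from Proposition \ref{prop:struct}. For the empty profile, the construction in Proposition \ref{prop:real} takes the standard basis of $\Z^N$ as exponents. The entries of $\sqrt N\,\V$ are then i.i.d.\ and uniform on the unit circle, so the Marchenko--Pastur theorem \cite{BS} applies.
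\end{proof}

\begin{cor}\label{cor:univ}
Given $L=L(N)$ with $L/N\to\beta$, there is an increasing sequence $\{k_p\}_{p=1}^\infty$ of positive integers such that, with $\Lambda_N=\{k_1,\ldots,k_N\}$, every $\mu_\cP$ is a subsequential limit of $\E\mu_N$.
\end{cor}

\begin{proof}
Let $\mu^{(1)},\mu^{(2)},\ldots$ list a countable dense subset of the limit distributions, each one infinitely often. Suppose that the first $N_{j-1}$ terms of the sequence have been chosen. By Theorem \ref{thm:class}(b), there is a set of some size $N_j>jN_{j-1}$ for which $\E\mu_{N_j}$ is within L\'evy distance $1/j$ of $\mu^{(j)}$. Translate it to positive integers beyond the terms already chosen, and replace its first $N_{j-1}$ elements by those terms. By the rank inequality, this moves $\E\mu_{N_j}$ by at most $1/j$. The set of subsequential limits is closed, and the result follows.
\end{proof}

\section{Tail of the Limit Distribution}\label{sec:tail}

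The next theorem shows that the tail of a limit distribution measures the largest structured part of the exponents.

\begin{theorem}\label{thm:tail}
Let $\cP$ be a nonempty profile and let $\gamma=\gamma(\cP)$. Then
\[
\lim_{x\to\infty}\frac{-\log\mu_\cP([x,\infty))}{x\log x}=\frac1\gamma .
\]
\end{theorem}

\begin{proof}
\emph{Upper bound for the tail.} Let $\ell$ be the number of loops of a graph $H$. We first show by induction that
\begin{equation}\label{eq:gam}
\tau(H,\cP)\le\gamma^{\,\mathsf e-\ell-2(\mathsf v-1)} .
\end{equation}
This holds for a single loop, and the exponent is additive under (R2). Under (R3), both $\mathsf e$ and $\mathsf v$ decrease by one and only $e'$ can become a loop, so the exponent does not decrease. If $H$ is irreducible, then (\ref{eq:L1}) gives $\tau(H,\cP)\le\sum_i(\int f_i)^c\le\gamma^{\mathsf e-\mathsf v}$, and $\mathsf v\ge2$. This proves (\ref{eq:gam}).

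Put $B=\beta/\gamma^2$. The loops of $H_\rho$ are the indices $j$ that lie in the same block as $j-1$. A partition with $\ell<r$ loops is determined by these indices and by its restriction to the other $r-\ell$ indices, and the restriction has the same number of blocks. Hence
\[
m_r\le B+\sum_{\ell<r}\binom r\ell\gamma^{r-\ell}\,\E\,\Pi_B^{r-\ell}\le B+\E(1+\gamma\Pi_B)^r .
\]
It follows that $\int e^{sy}\,d\mu_\cP(y)\le Be^s+\exp(s+Be^{\gamma s})$ for $s>0$. Markov's inequality with $s=\gamma^{-1}\log x$ gives
\[
\mu_\cP([x,\infty))\le\exp\big(-\gamma^{-1}x\log x+O(x)\big).
\]

\emph{Lower bound for the tail.} For $n\ge2$, Plancherel's theorem gives $\tau(H^{(n)},\cP)=\sum_i\int|\hat f_i|^{2n}$. This is at most $\gamma^{2n-2}$. Each $\hat f_i$ is continuous with $\hat f_i(0)=\int f_i$, so $\tau(H^{(n)},\cP)^{1/2n}\to\gamma$. Thus $\gamma$ is determined by the numbers $\tau(H,\cP)$.

Take the sets $\Lambda_N$ of Proposition \ref{prop:real} and apply Proposition \ref{prop:struct} to them. The resulting profile has the same values of $\tau$, and hence the same $\gamma$. Fix $0<\gamma'<\gamma$. For infinitely many $N$ we obtain $A\subset\Lambda_N$ with $|A|\ge\gamma'N$ and $|A-A|\le CN$.

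By the Pl\"unnecke--Ruzsa inequality and the covering lemma, $2A-A\subset X+A-A$ for a set $X$ of size at most some constant $C'$. By induction, $nA-A\subset(n-1)X+A-A$, and so $|nA|\le Cn^{C'}N$. Let $D(\theta):=|A|^{-1}\sum_{k\in A}e^{2\pi ik\theta}$. Then $|D|\le1$ and
\[
\int_0^1|D|^2\,d\theta=\frac1{|A|},\qquad\int_0^1|D|^{2n}\,d\theta\ge\frac1{|nA|}.
\]
Fix $\epsilon\in(0,1)$. The set where $|D|^2\ge1-\epsilon$ has Lebesgue measure at least
\[
\frac1{Cn^{C'}N}-\frac{(1-\epsilon)^{n-1}}{\gamma'N}.
\]
For a suitable fixed $n$, this is at least $\eta/N$, with $\eta>0$ independent of $N$.

Let $w_\theta$ be the unit vector with entries $|A|^{-1/2}e^{2\pi ik\theta}$ for $k\in A$, and with zero entries for the other exponents. Then $|A|\int_0^1w_\theta w_\theta^*\,d\theta$ is an orthogonal projection. By Jensen's inequality, every convex function $\phi\ge0$ satisfies
\[
\mathrm{tr}_N\,\phi(\V\V^*)\ge\gamma'\int_0^1\phi\big(w_\theta^*\V\V^*w_\theta\big)\,d\theta .
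\]
Moreover,
\[
w_\theta^*\V\V^*w_\theta=\frac{|A|}N\sum_{q=1}^L|D(\theta_q-\theta)|^2 .
\]
This stochastically dominates $a:=\gamma'(1-\epsilon)$ times a binomial variable with parameters $L$ and $\eta/N$. Take $\phi(y)=(y-x)_+$ and let $N\to\infty$. The second moments of $\E\mu_N$ are bounded, so
\[
\int(y-x)_+\,d\mu_\cP(y)\ge\gamma'\,\mathbb P\big(a\,\Pi_{\beta\eta}\ge x+1\big)=\exp\Big(-(1+o(1))\frac{x\log x}a\Big).
\]
By H\"older's inequality, the left side is at most $m_r^{1/r}\,\mu_\cP([x,\infty))^{1-1/r}$ for every $r\ge2$. Let $x\to\infty$, and then let $r\to\infty$ and $a\to\gamma$.
\end{proof}

\begin{cor}\label{cor:MP}
The Marchenko--Pastur distribution is the only limit distribution with compact support. The measures $\mu_N$ converge to it almost surely if and only if $\mathcal E(\Lambda_N)=o(N^3)$.
\end{cor}

\begin{proof}
The first statement follows from Theorems \ref{thm:class} and \ref{thm:tail}. By Proposition \ref{prop:struct}, every subsequence has a further subsequence along which $\mu_N\to\mu_\cP$ and
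\[
\frac{\mathcal E(\Lambda_N)}{N^3}\to\tau(H^{(2)},\cP)=\sum_i\|f_i*f_i\|_2^2 .
\]
This limit vanishes exactly when $\cP$ is empty, which is exactly when $\mu_\cP$ is the Marchenko--Pastur distribution.
\end{proof}

\section{Examples}

In the examples below, $\rho=\{\{1,3\},\{2,4\}\}$ is the first crossing partition, so that $H_\rho=H^{(2)}$.

\begin{example}
Let $k_p=P(p)$, where $P$ is an integer polynomial of degree at least two which increases on the positive integers. If $P(p)-P(p')=h\ne0$, then $p-p'$ divides $h$, and each divisor gives fewer than $\deg P$ solutions. By the divisor bound, $\mathcal E(\Lambda_N)\le N^{2+o(1)}$. Hence the limit is the Marchenko--Pastur distribution. This includes the sequences $k_p=p^a$ with an integer $a\ge2$, for which the question was raised in \cite{TW2}.
\end{example}

\begin{example}
Let $k_p$ be the $p$--th prime. By the restriction estimate in \cite[Section 5]{Gr}, the primes up to $X$ have energy $O(X^3/\log^4X)$. Thus $\mathcal E(\Lambda_N)=O(N^3/\log N)$, and the limit is again the Marchenko--Pastur distribution.
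\end{example}

\begin{example}
By Riemann sums, the classical matrix has the profile $(\R,\one_{[0,1]})$, and the $d$--fold matrix has the profile $(\R^d,\one_{[0,1]^d})$. Here $K_\rho=(2/3)^d$ and $\gamma=1$. So although these limits approach the Marchenko--Pastur distribution as $d\to\infty$, each of them has the tail $\exp(-(1+o(1))x\log x)$.
\end{example}

\begin{example}
Let $k_p=\lfloor\alpha p\rfloor$, where $\alpha>2$ is irrational. A positive integer $n$ is an exponent exactly when the fractional part of $-n/\alpha$ is less than $1/\alpha$. The points $(n/N,-n/\alpha)$ equidistribute in $\R\times\T$, so the profile is the indicator function of $[0,\alpha]\times[0,1/\alpha]$ on this group. We obtain $K_\rho=4/9$ and $\gamma=1$. By Corollary \ref{cor:ac}, the limit has a density on $(0,\infty)$.
\end{example}

\begin{example}
For even $N$, let $\Lambda_N$ be the union of $A=\{1,\ldots,N/2\}$ and its dilate $N\cdot A$. By Lemma \ref{lem:count}(b), the profile consists of two copies of $(\R,\one_{[0,1/2]})$. Hence $K_\rho=1/6$, and the tail is $\exp(-(2+o(1))x\log x)$.
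\end{example}

Two questions remain open. We do not know whether every $\mu_\cP$ is absolutely continuous on $(0,\infty)$, since Corollary \ref{cor:ac} covers only limits taken along all $N$ for a fixed sequence. Also, different profiles can give the same measure, for instance when they are related by a group isomorphism, and we have not determined all such coincidences.

\end{document}
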